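\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\Qs}{\mathsf{Q}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\nc}{{\hat n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Reverse Transportation and Harnack Inequalities for the Non-convex Stochastic Wave Equation on the Line\\ at Every Friction}
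\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a long-time reverse transportation inequality for the underdamped Langevin dynamics of a scalar field on the whole real line, that is, for the damped nonlinear wave equation driven by space-time white noise. The potential has a bounded second derivative and is strongly convex at large distances. Its wells may be arbitrarily deep, and the friction is any positive number. For bounded data $z$ and perturbations $h$ of finite energy, the semigroup satisfies
\[
\KL(\delta_{z+h}P_t|\delta_zP_t)\le C(1+|z|_\R+\|h\|)\,e^{-\chi t}\,\|h\|^2,\qquad t\ge1,
\]
where the divergence compares the laws of the entire field. The dependence on $z$ cannot be removed. We deduce logarithmic and power Harnack inequalities, exponential mixing, and uniqueness of the invariant measure among those of subexponential growth. The massive sine-Gordon model is covered at every coupling. The proof uses no contractive coupling. It rests on the fact that, along light rays, the equation is a block sampler with reversible updates.
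\end{abstract}

\section{Introduction}
The subject of this article is the process $Z_t=(u_t,v_t)$ given by
\begin{equation}\label{eq:sdw}
\begin{cases}
\dd u_t=v_t\,\dd t,\\
\dd v_t=\{-\gamma v_t+\partial_x^2u_t-U'(u_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t,
\end{cases}\tag{SDW}
\end{equation}
where $x\in\R$, $W$ is a cylindrical Brownian motion on $L^2(\R)$, $\gamma>0$ is the friction, and $U:\R\to\R$ need not be convex. This is underdamped Langevin dynamics for the energy $\int\frac12(\partial_xu)^2+U(u)\,\dd x$. Let $P_t$ be its semigroup. For every $\gamma>0$ we obtain the \emph{reverse transportation inequality}
\begin{equation}\label{eq:intro}
\KL(\delta_{z+h}P_t|\delta_zP_t)\le C(1+|z|_\R+\|h\|)\,e^{-\chi t}\,\|h\|^2,\qquad t\ge1.
\end{equation}
Here $\|\cdot\|$ is the norm of $H^1(\R)\times L^2(\R)$ and $|\cdot|_\R$ is a supremum norm. The dual form of \eqref{eq:intro} is the log-Harnack inequality
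\begin{equation}\label{eq:introharnack}
P_t(\log f)(z+h)\le\log P_tf(z)+C(1+|z|_\R+\|h\|)\,e^{-\chi t}\,\|h\|^2,
\end{equation}
in which $f>0$ may depend on the field on the whole line. Theorem~\ref{thm:main} gives a weighted version that also covers unbounded data, such as samples from the Gibbs measure.

Habring and Nagler~\cite{HN} proved a decaying reverse transportation inequality in $\R^d$ for potentials that are convex outside a ball. Their constants do not involve $d$. They do involve a Hessian bound and the radius of the ball, and the friction has to be large compared with the Hessian bound. For a field, these parameters carry the dimension. If \eqref{eq:sdw} is discretized with mesh $\eps$ on an interval of length $\ell$, the Hessian has size $\eps^{-2}$. For a double well, the two minimizers of the energy are at distance of order $\sqrt\ell$. Inequality \eqref{eq:intro} holds after both limits $\eps\to0$ and $\ell\to\infty$, at fixed friction.

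The usual approaches meet three obstructions. First, they start from a Wasserstein contraction, and no such contraction is known for \eqref{eq:sdw} at low friction or with deep wells. Second, convergence to equilibrium in entropy or in $L^2$ does not apply to $\delta_zP_t$. For smooth $z$ this law is singular to the Gibbs measure even on a bounded interval, since $u_t$ has quadratic variation $1-e^{-\gamma t}$ per unit length instead of $1$. Third, two random fields can be close on every window of a given size and still be far apart as a whole.

Our remedy is to observe the field on zigzag curves made of light rays. The passage from one zigzag to the next consists of independent local updates, each reversible for the conditional Gibbs measure. In a backward light cone, what has already crossed the boundary then acts as a frozen boundary condition, and the entropy \emph{conditional} on it decays exponentially. This conditional estimate is what controls the law on the whole line. The singularity is handled by comparing with the Gibbs measure at a slightly lower temperature.

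\section{Related Work and Contributions}
\paragraph{Reverse transportation and Harnack inequalities}
These inequalities originate with Wang~\cite{Wang97}. Their proof by an auxiliary process and Girsanov's theorem is due to~\cite{ATW}. For underdamped dynamics, non-decaying estimates are proved in~\cite{GW}, and estimates that decay under convexity and large friction in~\cite{ACZ}. Infinite-dimensional Hamiltonian systems are treated under dissipativity conditions in~\cite{Wang17}. The two works closest to ours are~\cite{HN} and~\cite{LMW}. The first combines a shift with the large-friction contraction theorem of~\cite{Schuh}. The second turns a Wasserstein-1 contraction and a short-time estimate into a decaying bound of quadratic order, also for R\'enyi divergences. We borrow from~\cite{LMW} the idea of interpolating between total variation and high moments of a likelihood ratio.

\paragraph{Stochastic wave equations and infinite volume}
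On bounded domains, exponential mixing for spatially regular noise is proved in~\cite{Mart}. Unique ergodicity with space-time white noise on tori is proved in~\cite{Tol20,Tol23}. Convergence rates in $L^2$ of the Gibbs measure are obtained in~\cite{BDL}. For reversible spin dynamics, a uniform log-Sobolev inequality and finite speed of propagation yield ergodicity in infinite volume~\cite{HS,Zeg}, and~\cite{BDW} adapts this method to the parabolic $\varphi^4_2$ equation. That method controls local observables.

\paragraph{Other ingredients}
The link between the linear stochastic wave equation and the Brownian sheet is classical~\cite{Walsh}. So is the link between overrelaxation and damped waves~\cite{Gar}. Our proof of reversibility uses stochastic overrelaxation~\cite{Adler} in quantile coordinates, cf.~\cite{Neal}. The resulting property resembles Burke's theorem for queues~\cite{Burke}. Uniform log-Sobolev inequalities for one-dimensional lattice systems are known~\cite{Zeg}. We derive the continuum version that we need from stochastic localization~\cite{CE} and a correlation inequality, in the spirit of~\cite{BD}.

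\paragraph{Contributions}
Theorem~\ref{thm:main} is the reverse transportation inequality, and Corollary~\ref{cor:harnack} gives Harnack inequalities of every power. Theorem~\ref{thm:erg} gives exponential mixing and uniqueness of the invariant measure on the line. To our knowledge, these statements were not known for \eqref{eq:sdw} beyond contractive regimes. Proposition~\ref{prop:weight} shows that a decaying bound uniform in the starting point, as in~\cite{HN}, is false at low friction.

\section{Notation and Assumptions}
\paragraph{Notation}
The state space $\Es$ consists of the pairs $z=(u_0,v_0)$ in which $u_0$ is continuous and $v_0$ is the distributional derivative of a continuous function. Its topology is given, for bounded intervals $I$, by
\[
|z|_I=\sup_I|u_0|+\sup\Big\{\Big|\int_x^yv_0\Big|:\ x,y\in I,\ |x-y|\le1\Big\}.
\]
For $h=(h_0,h_1)\in\Hc=H^1(\R)\times L^2(\R)$ we put
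\[
e_h=h_0^2+(h_0')^2+h_1^2,\qquad \|h\|_I^2=\int_Ie_h\,\dd x,\qquad\|h\|=\|h\|_\R .
\]
We write $\Ent_\nu f=\nu(f\log f)-\nu(f)\log\nu(f)$ and omit the index when $\nu$ is the underlying probability $\P$. The R\'enyi divergence is $R_q(\nu'|\nu)=\frac1{q-1}\log\int(\dd\nu'/\dd\nu)^q\,\dd\nu$. Total variation is normalized as the $L^1$ distance. Besides the chain rule, data processing, joint convexity and Pinsker's inequality, we often use the entropy inequality
\begin{equation}\label{eq:DV}
\nu'(g)\le\KL(\nu'|\nu)+\log\nu(e^g).
\end{equation}

\begin{assumption}\label{ass}
The potential $U\in C^2(\R)$ satisfies $U(0)=U'(0)=0$, and there are $L,m>0$ and $B\ge0$ such that
\[
|U''|\le L,\qquad U'(y)-U'(y')\ge m(y-y')-B\quad\text{for all }y\ge y'.
\]
\end{assumption}
This assumption is in force throughout. The conditions at $0$ are a normalization, obtained by translation. A potential with $|U''|\le L$ and $U''\ge m$ outside $[-R,R]$, as in~\cite{HN}, is admissible with $B=2R(L+m)$. So is the massive sine-Gordon potential $\frac m2y^2+\lambda(1-\cos\beta y)$, for all $\lambda,\beta\in\R$. Note that $U(y)\ge\frac m2y^2-B|y|$. Unless stated otherwise, the constants $C,c>0$ depend only on $\gamma,L,m,B$ and may change between lines.

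\paragraph{Solutions}
Set
\[
\omega=\gamma/2,\qquad F(y)=U'(y)-\omega^2y,\qquad\Dc=(\partial_t+\omega)^2-\partial_x^2 .
\]
Then \eqref{eq:sdw} reads $\Dc u=-F(u)+\sqrt{2\gamma}\,\xi$, with $\xi$ a space-time white noise. As usual~\cite{Walsh}, this means
\begin{equation}\label{eq:mild}
u(t,x)=u^z(t,x)+\frac12\int_0^t\!\!\int_{|y-x|\le t-s}e^{-\omega(t-s)}\big[-F(u)\,\dd y\,\dd s+\sqrt{2\gamma}\,\xi(\dd y\,\dd s)\big],
\end{equation}
where
\[
u^z(t,x)=\frac{e^{-\omega t}}2\Big[u_0(x-t)+u_0(x+t)+\int_{x-t}^{x+t}(v_0+\omega u_0)\Big].
\]
Since $F$ is Lipschitz and light cones are bounded, \eqref{eq:mild} has a unique continuous solution for every $z\in\Es$. The pair $Z_t=(u,\partial_tu)(t,\cdot)$ is a Markov process in $\Es$. We write $S_tz=(u^z,\partial_tu^z)(t,\cdot)$.

We use Girsanov's theorem in the following form. If $g$ is an adapted field with $\int g^2\le\sigma^2$ almost surely, then $D=\exp(\int g\,\dd\xi-\frac12\int g^2)$ is a probability density, $\xi-g$ is a white noise under $D\P$, and
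\begin{equation}\label{eq:moments}
\Ent D\le\sigma^2/2,\qquad\E D^\lambda\le e^{|\lambda(\lambda-1)|\sigma^2/2}\quad(\lambda\in\R).
\end{equation}
By Jensen's inequality, every conditional expectation of $D$ also satisfies \eqref{eq:moments}.

\section{Proof of the main result}
\subsection{Set-up}
For $n\ge0$ define a zigzag and the trace of the field on it by
\[
\tau_n(x)=n+\dist(x,n+1+2\Z),\qquad\phi_n(x)=u(\tau_n(x),x).
\]
The region between the graphs of $\tau_{n-1}$ and $\tau_n$ is called \emph{layer} $n$. It consists of the diamonds $\{|t-n|+|x-j|\le1\}$ with $j\in n+2\Z$. We call $[j-1,j+1]$ the \emph{block} of such a diamond.

Parametrize a diamond by $(t,x)=(n-1+a+b,\,j+a-b)$ with $a,b\in[0,1]$. Then $\Dc=(\partial_a+\omega)(\partial_b+\omega)$. Evaluating \eqref{eq:mild} at the four corners of a rectangle shows that $\bar u=e^{\omega(a+b)}u$ satisfies
\begin{equation}\label{eq:goursat}
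\bar u(a,b)=\bar u(a,0)+\bar u(0,b)-\bar u(0,0)-\int_0^a\!\!\int_0^be^{\omega(a'+b')}F(u)\,\dd b'\dd a'+M(a,b).
\end{equation}
Here $M$ is a Brownian sheet with intensity $\gamma e^{2\omega(a+b)}\dd a\,\dd b$, built from the noise in this diamond. The Volterra equation \eqref{eq:goursat} determines $u$ on the two upper edges from $M$ and the values on the two lower edges. It therefore defines a Markov kernel $K$ on continuous paths over the block, and $K$ leaves the two end values unchanged. Thus $(\phi_n)$ is a Markov chain whose $n$-th step applies $K$ independently in all blocks of layer $n$.

For a temperature $\theta\in[\frac12,1]$, let $K^\theta$ be the kernel obtained by replacing $M$ with $\sqrt\theta M$. For an interval $I$ and given end values, the \emph{Gibbs bridge} is the probability measure
\[
\mu_I^\theta(\dd\phi)\ \propto\ \exp\Big(-\frac1\theta\int_IU(\phi)\,\dd x\Big)\,\mathbb B_I^\theta(\dd\phi),
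\]
where $\mathbb B^\theta_I$ is the Brownian bridge with these end values and variance $\theta$ per unit length. Given the path outside some non-overlapping subintervals, its pieces on these subintervals are independent Gibbs bridges. Dividing the field by $\sqrt\theta$ leads to temperature $1$ and the potential $U(\sqrt\theta\,\cdot)/\theta$, which satisfies Assumption~\ref{ass} with constants $L,m,2B$. Hence results about $K^\theta$ and $\mu^\theta_I$ need only be proved for $\theta=1$.

The argument rests on two facts, proved in Appendices~\ref{app:rev} and~\ref{app:lsi}.

\begin{lemma}[Reversibility]\label{lem:rev}
For all end values, $K^\theta$ is reversible with respect to the Gibbs bridge on its block.
\end{lemma}

\begin{lemma}[Log-Sobolev inequality]\label{lem:lsi}
Let $I$ be a bounded interval with integer endpoints. Let $f$ be a Borel function on paths, bounded above and away from zero. Suppose that its directional derivatives $\partial_kf$, $k\in H_0^1(I)$, exist and are linear in $k$, and that $|\nabla f|_I=\sup_{\|k\|_{H^1}\le1}\partial_kf$ is bounded. Then
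\[
\Ent_{\mu^\theta_I}f\le C\int\frac{|\nabla f|_I^2}{f}\,\dd\mu_I^\theta,
\]
with $C$ independent of $I$, $\theta$ and the end values.
\end{lemma}

We localize as follows. Let $n\ge4$, let $\Lambda\ge8n$ be an even integer, and put $I_i=[i-1,\Lambda-i+1]$. The \emph{trapezoid} over $[0,\Lambda]$ consists of the diamonds of the layers $i=1,\dots,n$ whose blocks lie in $I_i$. The field in the trapezoid is determined by $\psi_0=\phi_0|_{[0,\Lambda]}$ and the noise in the trapezoid. Let $\psi_i\in C[0,\Lambda]$ be obtained from $\psi_{i-1}$ by updating only the blocks of layer $i$ that lie in $I_i$. We call $\psi_i$ the \emph{roof}, since it is the trace of $u$ on the upper boundary of the first $i$ layers of the trapezoid. It equals $\phi_i$ on $I_i$, and outside $I_i$ it is never updated again.

Let $\Rs_I^\theta$ be the kernel that resamples a path on $I$ from the Gibbs bridge. For a law $\nu$ on $C[0,\Lambda]$ define
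\[
H_I^\theta(\nu)=\KL(\nu|\nu\Rs^\theta_I).
\]
This is the mean divergence from the Gibbs bridge of the conditional law on $I$, given the rest of the path. By the chain rule, $H^\theta_J\le H^\theta_I$ if $J\subset I$.

\paragraph{Proof outline}
\begin{enumerate}
\item A shift in the first two layers converts the perturbation of the initial data into a change of measure. It also gives a gradient estimate.
\item Together with Lemmas~\ref{lem:rev} and~\ref{lem:lsi}, this estimate makes the conditional entropy of the roof decay geometrically.
\item After $\nc$ layers, where $\nc$ is a small fraction of $n$, the conditional entropy is finite at temperature $\theta=1-e^{-\gamma\nc}$.
\item The roof therefore forgets perturbations away from the corners of the trapezoid. We conclude by tiling the line with independent trapezoids.
\end{enumerate}

\subsection{Shift construction}
We use the auxiliary process method of~\cite{ATW,GW} with a deterministic shift $\kappa$. If $u'$ solves the equation, then $u'-\kappa$ solves it with $\xi$ replaced by $\xi+g$, where, as a function of the solution $u$,
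\begin{equation}\label{eq:drift}
g=\frac{F(u)-F(u+\kappa)-\Dc\kappa}{\sqrt{2\gamma}},\qquad|g|\le C(|\kappa|+|\Dc\kappa|).
\end{equation}
Suppose that $\kappa$ equals the perturbation initially and vanishes at the end. By uniqueness, the unperturbed solution under $D\P$ then has the same final law as the perturbed solution under $\P$.

\begin{lemma}\label{lem:short}
For $z\in\Es$, $h\in\Hc$ and $t>0$, the measure $\delta_{z+h}P_t$ has a density with respect to $\delta_zP_t$ that satisfies \eqref{eq:moments} with $\sigma^2=C(1\vee t^{-3})\|h\|^2$.
\end{lemma}
\begin{proof}
Let $\zeta$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Put $t'=t\wedge1$ and $\kappa(s,x)=\zeta(s/t')u^h(s,x)$. Then
\[
\Dc\kappa=(t')^{-2}\zeta''u^h+2(t')^{-1}\zeta'(\partial_s+\omega)u^h .
\]
Since $\|S_sh\|\le C\|h\|$ for $s\le1$, \eqref{eq:drift} gives $\int g^2\le C(t')^{-3}\|h\|^2$.
\end{proof}

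We need the same construction for zigzags. Let $\Qs$ be the kernel of two consecutive layers, starting with either parity. For $k\in H^1(\R)$, let $\tilde k$ be the piecewise linear function that equals $k$ at the endpoints of the blocks of the first of these layers and vanishes at their centres.

\begin{lemma}\label{lem:shift}
Run the two layers from $\phi\in C(\R)$, and let $k\in H^1(\R)$. With $\sigma=C\|k\|_{H^1}$ the following hold.
\begin{enumerate}
\item[(i)] There is a density $D$ satisfying \eqref{eq:moments} such that the output has law $\Qs(\phi+k,\cdot)$ under $D\P$. It depends only on the noise of the two layers within spatial distance $4$ of the support of $k$.
\item[(ii)] If $f$ is Borel, bounded and bounded away from zero, then $\partial_k\Qs f$ exists, is linear in $k$, and
\[
(\partial_k\Qs f)^2\le2\sigma^2\,\Qs f\,\big[\Qs(f\log f)-\Qs f\log\Qs f\big].
\]
\end{enumerate}
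Both statements remain true if one skips updates in blocks on which $k$ and $\tilde k$ vanish.
\end{lemma}
\begin{proof}
Prescribe $\kappa=k,\tilde k,0$ on the three successive zigzags. These values agree where the zigzags touch. Inside each diamond set
\[
\kappa(a,b)=(1-b)\kappa(a,0)+b\kappa(a,1)+(1-a)\kappa(0,b)+a\kappa(1,b)-\beta(a,b),
\]
where $\beta$ is the bilinear interpolation of the four corner values. This function has the prescribed boundary values. Moreover, $\kappa$, $\partial_a\kappa$, $\partial_b\kappa$ and $\partial_a\partial_b\kappa$ are bounded in $L^2$ by $C$ times the $H^1$ norm of these values. As $\|\tilde k\|_{H^1}\le C\|k\|_{H^1}$, \eqref{eq:drift} gives $\int g^2\le\sigma^2$.

The shift vanishes in every diamond on whose block $k$ and $\tilde k$ vanish. The other diamonds lie within distance $3$ of the support of $k$, and the field in them depends on the noise within distance $4$. This proves (i).

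For (ii), let $g_s$ and $D_s$ belong to $sk$. As $s\to0$, $g_s/s$ converges pointwise to $\dot g=-(F'(u)\kappa+\Dc\kappa)/\sqrt{2\gamma}$, and it is dominated as in \eqref{eq:drift}. Hence $(D_s-1)/s\to Y=\int\dot g\,\dd\xi$ in $L^2$. It follows that $\partial_k\Qs f=\E[fY]$, with $f$ evaluated at the output. The variable $Y$ is linear in $k$ and satisfies $\E e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$. Apply \eqref{eq:DV} to $\lambda Y$ and the density $f/\E f$, and optimize over $\lambda$.
\end{proof}

\subsection{Entropy decay for $i>\nc$}
\begin{lemma}\label{lem:decay}
Let the roof evolve with the kernel $K^\theta$ after layer $\nc$, from an arbitrary law, and let $\nu_i$ be its law after layer $i$. Then
\[
H^\theta_{I_n}(\nu_n)\le Ce^{-c(n-\nc)}H^\theta_{I_\nc}(\nu_\nc).
\]
\end{lemma}
\begin{proof}
Take $\theta=1$ and omit it from the notation. By Lemma~\ref{lem:rev} and data processing,
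\[
H_{I_{i+1}}(\nu_{i+1})\le H_{I_{i+1}}(\nu_i)\le H_{I_i}(\nu_i).
\]
With $I=I_{i+1}$ and $J=I_{i+2}$, it therefore suffices to prove $H_J(\nu_{i+2})\le\alpha H_I(\nu_i)$ for a constant $\alpha<1$. We may assume that $H_I(\nu_i)$ is finite.

Condition on the path outside $I$, which the next two layers do not change. Let $\mu$ be the corresponding Gibbs bridge on $I$, and let $f$ be the conditional density of $\nu_i$. The kernels $K_{i+1}$ and $K_{i+2}$ of these two layers of the trapezoid are self-adjoint in $L^2(\mu)$ by Lemma~\ref{lem:rev}. So the conditional density of $\nu_{i+2}$ is $\Qs f$, where $\Qs=K_{i+2}K_{i+1}$. Set $X=\int\Ent_{\mu_J}(\Qs f)\,\dd\mu$. We must show that $X\le\alpha\Ent_\mu f$. By truncation and lower semicontinuity, we may assume that $f$ is bounded above and away from zero.

The kernel $\Qs$ first updates the blocks that tile $J$, and then those that tile $I$. If $k\in H_0^1(J)$, then $\tilde k$ is also supported in $J$, so Lemma~\ref{lem:shift}(ii) applies. Using Lemma~\ref{lem:lsi} on $J$ and the invariance $\mu\Qs=\mu$, we obtain
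\[
X\le C\int\frac{|\nabla\Qs f|_J^2}{\Qs f}\,\dd\mu\le C_1\big(\Ent_\mu f-\Ent_\mu\Qs f\big)\le C_1\big(\Ent_\mu f-X\big).
\]
Thus $\alpha=C_1/(1+C_1)$ works.
\end{proof}

\subsection{Entropy bound at $i=\nc$}
Fix a deterministic initial path $\psi_0=\phi\in C[0,\Lambda]$. Let $u^\phi$ be the field in the trapezoid obtained from $\phi$ by solving \eqref{eq:goursat} with $F=M=0$. Then $e^{\omega t}u^\phi$ is a function of $t+x$ plus a function of $t-x$. Along each edge of the initial zigzag only one of the two varies, and by at most $C\|\phi\|_\infty$. Hence
\begin{equation}\label{eq:free}
|u^\phi(t,x)|\le C(1+t)e^{-\omega t}\|\phi\|_\infty .
\end{equation}

\begin{lemma}\label{lem:warm}
Let $2\le\nc\le n$ and suppose that $\theta=1-e^{-\gamma\nc}\ge\frac12$. Let $G$ be a probability density that depends only on the noise in the first two layers of the trapezoid. Let $\tilde\nu$ be the law under $G\P$ of the roof of $u-u^\phi$ after $\nc$ layers. Then
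\[
H^\theta_{I_\nc}(\tilde\nu)\le C\Lambda^2e^{C\nc}\big(1+\|\phi\|_\infty^2+\Ent G\big).
\]
\end{lemma}
\begin{proof}
Let $\Psi$ be the solution with $F=0$ and zero initial path, and let $\nu^0$ be the law of its roof after $\nc$ layers. Write $I=I_\nc$.

\emph{Step 1: the structure of $\nu^0$.} Define the \emph{fluctuation} of a path on an edge as the path minus the solution of $y''=\omega^2y$ with the same end values. By an Ornstein--Uhlenbeck (OU) bridge at temperature $\theta'$ we mean the Gibbs bridge at that temperature for the potential $\omega^2y^2/2$.

On an edge where $b$ is constant, the solutions of $y''=\omega^2y$ correspond to the functions $\bar u$ that are affine in $e^{2\omega a}$. The process $M(\cdot,1)$ is a Brownian motion in a clock that is also affine in $e^{2\omega a}$. Let $M^\circ$ be its bridge. By \eqref{eq:goursat} with $F=0$, the fluctuation on the edge $b=1$ equals
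\[
e^{-\omega}\cdot(\text{fluctuation on the edge }b=0)+e^{-\omega(a+1)}M^\circ(a).
\]
The last term is an OU bridge from $0$ to $0$ at temperature $e^{-2\omega}\gamma\int_0^1e^{2\omega b}\,\dd b=1-e^{-\gamma}$. The same holds with $a$ and $b$ exchanged.

The bridges of $M(\cdot,1)$ and $M(1,\cdot)$ and the variable $M(1,1)$ are independent. Indeed, they are Wiener integrals of functions $f_1\otimes1$, $1\otimes f_2$ and $1\otimes1$ with $f_1,f_2$ centred, and these are orthogonal for a product intensity. The values of $\Psi$ at the corners of diamonds depend only on the variables $M(1,1)$.

Each fluctuation is passed along a chain of parallel edges, and different edges of the roof have disjoint chains. Over $I$, every chain crosses exactly $\nc$ diamonds. Hence the fluctuations on the edges of the roof are independent of each other and of the values at the integers. Over $I$ they are OU bridges at temperature
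\[
(1-e^{-\gamma})\sum_{i=0}^{\nc-1}e^{-\gamma i}=\theta .
\]

The interior integers of $I$ correspond to the top corners of the diamonds of layer $\nc$, and of those of layer $\nc-1$ except the two outermost. The variables $M(1,1)$ of these diamonds do not affect the roof outside $I$. Given all other variables, they determine the interior values through a triangular affine map with diagonal entries $e^{-\gamma}$.

Let $\mathbb O$ be the measure under which the values at the interior integers of $I$ have Lebesgue measure and are joined by independent OU bridges at temperature $\theta$. We have shown that the conditional law of $\nu^0$ on $I$ has density at most $C^\Lambda$ with respect to $\mathbb O$.

\emph{Step 2: comparison with the Gibbs bridge.} The density of $\mu_I^\theta$ with respect to $\mathbb O$ is
\[
\frac1{\mathcal Z}\prod_{[j,j+1]\subset I}\mathsf k\big(\psi(j),\psi(j+1)\big)\,\exp\Big(-\frac1\theta\int_I\Big[U(\psi)-\frac{\omega^2}2\psi^2\Big]\dd x\Big).
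\]
Here $\mathsf k$ is the Mehler kernel, that is, the Feynman--Kac kernel of $\omega^2y^2/(2\theta)$ over a unit interval. It satisfies $\mathsf k(p,q)\ge e^{-C(1+p^2+q^2)}$. The normalization $\mathcal Z$ is the Feynman--Kac kernel of $U/\theta$ over $I$, and $\mathcal Z\le e^{C\Lambda}$ because $U$ is bounded below. Also $U(y)\le Ly^2/2$. Hence the conditional density of $\nu^0$ with respect to $\mu^\theta_I$ is at most $\exp(C\Lambda(1+\|\psi\|_\infty^2))$. By the chain rule,
\begin{equation}\label{eq:warm1}
H^\theta_I(\tilde\nu)\le\KL(\tilde\nu|\nu^0)+C\Lambda\int(1+\|\psi\|_\infty^2)\,\tilde\nu(\dd\psi).
\end{equation}

\emph{Step 3: the nonlinearity.} Suprema and integrals now run over the first $\nc$ layers of the trapezoid, and $\E_G$ denotes expectation under $G\P$. The difference $u-u^\phi-\Psi$ is the drift term of \eqref{eq:mild}, restricted to the region above $\tau_0$. By Gr\"onwall's lemma and \eqref{eq:free},
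\[
\sup|u|\le Ce^{C\nc}(\|\phi\|_\infty+\sup|\Psi|).
\]
The Gaussian field $\Psi$ has variance at most $1/\gamma$, and the variance of its increments is at most $C$ times the distance. Its supremum over each diamond therefore has uniform Gaussian tails, so $\E e^{c\sup\Psi^2}\le C\Lambda\nc$. By \eqref{eq:DV},
\begin{equation}\label{eq:warm2}
\E_G\sup u^2\le C\Lambda e^{C\nc}(1+\|\phi\|_\infty^2+\Ent G).
\end{equation}
Put $g=-F(u)/\sqrt{2\gamma}$ and $\P^0=\exp(-\int g\,\dd\xi-\frac12\int g^2)\,\P$. This is a probability measure by Novikov's criterion on short time intervals, and under it $u-u^\phi$ has the law of $\Psi$. Thus
\[
\KL(\tilde\nu|\nu^0)\le\KL(G\P|\P^0)=\Ent G+\E_G\Big[\int g\,\dd\xi+\frac12\int g^2\Big]\le2\Ent G+\E_G\int g^2 .
\]
In the last step we applied \eqref{eq:DV} to $\int g\,\dd\xi-\frac12\int g^2$. Since $\int g^2\le C\Lambda\nc\sup u^2$, the claim follows from \eqref{eq:warm1} and \eqref{eq:warm2}.
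\end{proof}

\subsection{Putting everything together}
We first show that the whole roof, including its frozen part, forgets a change of measure in the middle of the base.

\begin{lemma}\label{lem:tv}
Let $\psi_0=\phi$. Let $G$ be a probability density that depends only on the noise of the first two layers over $[2n,\Lambda-2n]$. Then
\[
\E\big|\E[G\,|\,\psi_n]-1\big|\le C\Lambda e^{-cn}\big(1+\|\phi\|_\infty+\sqrt{\Ent G}\big).
\]
\end{lemma}
\begin{proof}
Write $A$ for the last bracket. Let $\nc=\lfloor\eps_0n\rfloor$, with $\eps_0>0$ chosen below, and let $\theta=1-e^{-\gamma\nc}$. The claim is trivial for bounded $n$, so we may assume $\nc\ge2$ and $\theta\ge\frac12$.

After layer $\nc$ write $\xi=\sqrt\theta\,\xi'+\sqrt{1-\theta}\,\xi''$ with independent white noises $\xi',\xi''$. Let $\Phi$ solve the equation with $F=0$ and initial path $\phi$, driven only by $\sqrt{1-\theta}\,\xi''$. Then $\Phi=u^\phi$ up to layer $\nc$. In the later layers, \eqref{eq:free} and $1-\theta=e^{-\gamma\nc}$ give
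\[
\E\,\Phi(t,x)^2\le Cn^2e^{-\gamma\nc}A^2 .
\]
In these layers, $\tilde u=u-\Phi$ satisfies
\[
\Dc\tilde u=-F(\tilde u+\Phi)+\sqrt{2\gamma\theta}\,\xi'.
\]
Let $\hat u$ equal $\tilde u$ up to layer $\nc$ and afterwards solve $\Dc\hat u=-F(\hat u)+\sqrt{2\gamma\theta}\,\xi'$. Its roof evolves with $K^\theta$ and is independent of $\Phi$.

Let $\tilde\psi_n,\hat\psi_n$ be the final roofs, and let $\tilde\nu^G,\hat\nu^G$ be the laws of $(\tilde\psi_n,\Phi)$ and $(\hat\psi_n,\Phi)$ under $G\P$. The two drifts differ by at most $C|\Phi|$. Apply Girsanov's theorem to $\xi'$, conditionally on $\xi''$ and the first $\nc$ layers. As the trapezoid has area at most $\Lambda n$, this gives
\[
\KL(\tilde\nu^G|\hat\nu^G)\le C\Lambda n^3e^{-\gamma\nc}A^2 .
\]
Let $\Rs=\Rs^\theta_{I_n}$ act on the first coordinate. Lemmas~\ref{lem:decay} and~\ref{lem:warm} give
\[
\KL(\hat\nu^G|\hat\nu^G\Rs)\le C\Lambda^2e^{C\nc-c(n-\nc)}A^2 .
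\]
Fix $\eps_0$ so small that the last exponent is at most $-cn/2$. By Pinsker's inequality, with a new constant $c$,
\begin{equation}\label{eq:resample}
\|\tilde\nu^G-\tilde\nu^G\Rs\|_\TV\le2\|\tilde\nu^G-\hat\nu^G\|_\TV+\|\hat\nu^G-\hat\nu^G\Rs\|_\TV\le C\Lambda e^{-cn}A .
\end{equation}

The measure $\tilde\nu^G\Rs$ is determined by the joint law of $\Phi$ and the restriction of $\tilde\psi_n$ to the complement of the interior of $I_n$. By finite speed of propagation, these are functions of $\xi''$ and of the noise over $[0,2n]\cup[\Lambda-2n,\Lambda]$. They are thus independent of $G$, and so $\tilde\nu^G\Rs=\tilde\nu^1\Rs$. Applying \eqref{eq:resample} to $G$ and to $1$ yields $\|\tilde\nu^G-\tilde\nu^1\|_\TV\le C\Lambda e^{-cn}A$. Finally, $\psi_n$ is a function of $(\tilde\psi_n,\Phi)$.
\end{proof}

Let $\nu_n^\phi$ denote the law of $\psi_n$ when $\psi_0=\phi$.

\begin{lemma}\label{lem:kl}
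If $k\in H^1$ is supported in $[3n,\Lambda-3n]$, then
\[
\KL(\nu_n^{\phi+k}|\nu_n^\phi)\le C\|k\|_{H^1}^2\min\big\{1,\ \Lambda e^{-c_0n}(1+\|\phi\|_\infty+\|k\|_{H^1})\big\},
\]
where $c_0>0$ depends only on $\gamma,L,m,B$.
\end{lemma}
\begin{proof}
Take $D$ and $\sigma>0$ from Lemma~\ref{lem:shift}(i). The density of $\nu_n^{\phi+k}$ with respect to $\nu_n^\phi$ is $\varrho=\E[D\,|\,\psi_n]$. Put $\delta=\Lambda e^{-cn}(1+\|\phi\|_\infty)$. We claim that
\begin{equation}\label{eq:L1}
\E|\varrho-1|\le C\delta\sigma .
\end{equation}
For $\sigma\ge1$, apply Lemma~\ref{lem:tv} to $G=D$. For $\sigma<1$, the variable $X=(D-1)/\sigma$ is centred and $\E X^2\le2$. The densities $G_\pm=(1+X_\pm)/(1+\E X_+)$ then have entropy at most $C$, and $X=(1+\E X_+)(G_+-G_-)$. Apply Lemma~\ref{lem:tv} to both.

Next let $\lambda=1/(\sigma+\sigma^2)$. Using \eqref{eq:moments} with the exponents $\pm\lambda$ and $1\pm\lambda$, we find
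\begin{equation}\label{eq:logmoments}
\E\big[(1+\varrho)e^{\lambda|\log\varrho|}\big]\le4e .
\end{equation}
Since $\E\log\varrho\le0$ and $|\varrho-1|\le(1+\varrho)|\log\varrho|$, the Cauchy--Schwarz inequality gives
\[
\Ent\varrho\le\E\big[|\varrho-1|\,|\log\varrho|\big]\le\big(\E|\varrho-1|\big)^{1/2}\,\E\big[(1+\varrho)|\log\varrho|^3\big]^{1/2}\le C\sigma^2\delta^{1/2}(1+\sigma)^{3/2}.
\]
Also $\Ent\varrho\le\sigma^2/2$. The statement follows from $1\wedge y\le1\wedge\sqrt y$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\gamma>0$ be arbitrary. There are $C,\chi>0$, depending only on $\gamma,L,m,B$, such that for all $z\in\Es$, $h\in\Hc$ and $t>0$,
\begin{equation}\label{eq:main}
\KL(\delta_{z+h}P_t|\delta_zP_t)\le C(1\vee t^{-3})\int_\R\min\{1,e^{-\chi t}N(x)\}\,e_h(x)\,\dd x,
\end{equation}
where
\[
N(x)=\sup_{y\in\R}\frac{1+|z|_{[y,y+1]}+\|h\|_{[y,y+1]}}{1+|x-y|}.
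\]
In particular, \eqref{eq:intro} holds.
\end{theorem}
\begin{proof}
Since $N\ge1$, Lemma~\ref{lem:short} covers bounded $t$. For large $t$ let $n=\lfloor t\rfloor-1$ and $\Lambda=2\lfloor e^{c_0n/6}\rfloor\ge8n$.

\emph{Step 1: reduction to zigzags.} Drive the solutions from $z$ and $z+h$ with the same noise below $\tau_0$, and call their traces on $\tau_0$ respectively $\phi$ and $\phi+k$. The region below $\tau_0$ consists of triangles with bases $I=[j-1,j+1]$, $j$ even. We claim that
\begin{equation}\label{eq:trace}
\E\|\phi\|_{L^\infty(I)}\le C(1+|z|_I),\qquad\|k\|_{H^1(I)}\le C\|h\|_I\quad\text{a.s.}
\end{equation}
The first bound follows from \eqref{eq:mild} and Gr\"onwall's lemma. In the same way, the two solutions differ by at most $C\|h\|_I$ on the triangle. The difference of their drift terms in \eqref{eq:mild} is therefore Lipschitz with constant $C\|h\|_I$. By its explicit formula, $u^h$ has $H^1$ norm at most $C\|h\|_I$ along the two sides. This proves \eqref{eq:trace}.

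Let $Q^\phi$ be the law of $\phi_n$ on the whole line, given $\phi_0=\phi$. Since $\tau_n\le t$, the state $Z_t$ is a function of $\phi_n$ and independent noise. By data processing and joint convexity,
\[
\KL(\delta_{z+h}P_t|\delta_zP_t)\le\E\,\KL(Q^{\phi+k}|Q^\phi).
\]

\emph{Step 2: cutting the line.} Fix an even integer $o\in[0,\Lambda)$. Let $\zeta:\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ within distance $3n$ of $o+\Lambda\Z$ and equal to $0$ beyond distance $3n+1$. For three equivalent probability measures, \eqref{eq:DV} implies
\[
\KL(\nu_1|\nu_3)=\KL(\nu_1|\nu_2)+\int\log\frac{\dd\nu_2}{\dd\nu_3}\,\dd\nu_1\le2\KL(\nu_1|\nu_2)+R_2(\nu_2|\nu_3).
\]
Together with Lemma~\ref{lem:shift}(i), this yields
\begin{equation}\label{eq:split}
\KL(Q^{\phi+k}|Q^\phi)\le2\KL(Q^{\phi+k}|Q^{\phi+\zeta k})+C\|\zeta k\|_{H^1}^2 .
\end{equation}
By \eqref{eq:trace}, the last term is at most $C$ times the integral of $e_h$ over the points within distance $3n+3$ of $o+\Lambda\Z$. Its average over $o$ is at most $Cn\Lambda^{-1}\|h\|^2$. For small $\chi$ this is bounded by the right side of \eqref{eq:main}.

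\emph{Step 3: tensorization.} The points $o+\Lambda\Z$ divide the line into intervals $J$. Given the initial path, the roofs of the trapezoids over these intervals are independent. The path $\phi_n$ is obtained from the roofs by updating the remaining diamonds, through a kernel that does not depend on the initial path. Hence the first divergence on the right of \eqref{eq:split} is at most the sum over $J$ of the divergences of the roofs.

Lemma~\ref{lem:kl} applies to each of them, with perturbation $(1-\zeta)k$. Let $J^+=J+[-1,1]$. By \eqref{eq:trace} and Jensen's inequality,
\[
\E\,\KL(Q^{\phi+k}|Q^{\phi+\zeta k})\le C\sum_J\|h\|^2_{J^+}\min\big\{1,\ \Lambda e^{-c_0n}\big(1+\E\|\phi\|_{L^\infty(J)}+\|h\|_{J^+}\big)\big\}.
\]
Summing \eqref{eq:trace} over the bases that meet $J$ shows that the inner bracket is at most $C\Lambda^2N(x)$ for every $x\in J^+$. Since $\Lambda^3e^{-c_0n}\le8e^{-c_0n/2}$, the proof is complete.
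\end{proof}

\begin{remark}
Some dependence on the size of $z$ is necessary at low friction, even for convex $U$. See Proposition~\ref{prop:weight}.
\end{remark}

\subsection{Harnack inequalities}
\begin{corollary}\label{cor:harnack}
Let $t\ge1$, $|z|_\R<\infty$ and $h\in\Hc$, and let $f:\Es\to(0,\infty)$ be bounded and measurable. Then \eqref{eq:introharnack} holds. Moreover, let $q>1$, $p=q/(q-1)$ and $\|h\|\le r$. There is a constant $C_{q,r}$, depending also on $q$ and $r$, such that
\[
R_q(\delta_{z+h}P_t|\delta_zP_t)\le\Theta:=C_{q,r}(1+|z|_\R)^{1/4}e^{-\chi t/4}\|h\|^2,\qquad\big(P_tf(z+h)\big)^p\le e^\Theta P_t(f^p)(z).
\]
\end{corollary}
\begin{proof}
Inequality \eqref{eq:introharnack} follows from \eqref{eq:intro} and \eqref{eq:DV} with $g=\log f$. As $R_q$ increases with $q$, it suffices to bound it for $q\ge2$. Let $\varrho$ be the density in Lemma~\ref{lem:short}. Taylor's formula and the Cauchy--Schwarz inequality give
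\[
\E\varrho^q-1\le C_q\E\big[(\varrho-1)^2(1+\varrho)^{q-2}\big]\le C_q\big(\E|\varrho-1|\big)^{1/2}\,\E\big[(1+\varrho)^{2q-1}|\log\varrho|^3\big]^{1/2}.
\]
The last expectation is at most $C_{q,r}\|h\|^3$, by \eqref{eq:moments} and its consequence \eqref{eq:logmoments}. Bound $\E|\varrho-1|$ by Pinsker's inequality and \eqref{eq:intro}. The power Harnack inequality is H\"older's inequality for $\E[f\varrho]$.
\end{proof}

\subsection{Ergodicity on the line}
Let $\pi$ be the Gibbs measure on $\Es$. Under $\pi$, $v_0$ is a white noise, and $u_0$ is an independent copy of the stationary ground state diffusion of $-\frac12\partial_y^2+U$. In particular, $\int|z|_{[-r,r]}\,\dd\pi\le Cr$ for $r\ge1$.

The invariance of $\pi$ follows by a classical argument, cf.~\cite{MV,Tol20}. On a circle, the Galerkin truncations of \eqref{eq:sdw} are finite-dimensional underdamped Langevin dynamics, and they converge because $F$ is Lipschitz. So the periodic Gibbs measures are invariant. As the period grows, they converge to $\pi$ in total variation on bounded intervals. Finite speed of propagation then transfers invariance to the line.

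\begin{theorem}\label{thm:erg}
Let $\gamma>0$ and $\ell,t\ge1$. Let $f:\Es\to[-1,1]$ satisfy $|f(z)-f(z')|\le|z-z'|_{[-\ell,\ell]}$. Then, for every $z\in\Es$,
\[
|P_tf(z)-\pi(f)|\le C\big(\ell+|z|_{[-\ell-t,\ell+t]}\big)e^{-ct}.
\]
Consequently, $\pi$ is the only invariant probability measure that is concentrated on data with $\log(1+|z|_{[-r,r]})=o(r)$ as $r\to\infty$.
\end{theorem}
\begin{proof}
Let $J=[-\ell-t,\ell+t]$ and $A=\ell+t+|z|_J$. By finite speed of propagation, we may assume that $z$ vanishes outside $J+[-1,1]$ and that $|z|_\R\le|z|_J$. Let $Z$ and $Z^0$ start from $z$ and $0$ with the same noise. For $s\le t/2$ put
\[
h=Z_s-S_sz-Z_s^0 .
\]
This is the solution at time $s$ of the linear equation with zero data and source $F(u^0)-F(u)$. By Gr\"onwall's lemma, the source is bounded by $Ce^{Cs}A$. Both the source and $h$ vanish outside $[-3A,3A]$. The linear energy estimate gives $\|h\|\le Ce^{Cs}A^{3/2}$.

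After time $s$, the process $Z-Sz$ solves the equation with $F(\cdot+u^z)$ in place of $F$. By Girsanov's theorem, the divergence of its conditional law at time $t$ from $\delta_{Z^0_s+h}P_{t-s}$ is at most
\[
C\int_s^t\|u^z(s',\cdot)\|_{L^2}^2\,\dd s'\le CA^3e^{-\omega s}.
\]

We now apply Theorem~\ref{thm:main} at the point $Z_s^0$. This field is stationary in $x$, and $\E|Z_s^0|^2_{[0,2]}\le Ce^{Cs}$ by \eqref{eq:mild}. Bounding the supremum in $N(0)$ by an $\ell^2$ sum gives $\E N(0)\le Ce^{Cs}A^{3/2}$. Moreover, $N(x)\le(1+|x|)N(0)$. Therefore
\[
\E\,\KL(\delta_{Z_s^0+h}P_{t-s}|\delta_{Z_s^0}P_{t-s})\le CA^6e^{Cs-\chi(t-s)}.
\]
Finally, $|S_tz|_{[-\ell,\ell]}\le CA^2e^{-\omega t}$.

Choose $s$ to be a small fixed fraction of $t$. Pinsker's inequality then gives $|P_tf(z)-P_tf(0)|\le CA^3e^{-ct}$. The left side is at most $2$, so it is also at most $CAe^{-ct/3}$. Integrating this bound against $\pi$ controls $|\pi(f)-P_tf(0)|$, and the first claim follows after decreasing $c$. The second follows by dominated convergence, since such functions $f$ determine probability measures on $\Es$.
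\end{proof}

A growth condition is needed for uniqueness. For $U(y)=my^2/2$, the translate of $\pi$ by $(e^{\sqrt mx},0)$ is also invariant.

\section{Conclusion, limitations and future work}
For one-dimensional fields, a decaying reverse transportation inequality requires neither large friction nor a bounded region of non-convexity in configuration space. Causality and the reversibility of the light-cone updates take the place of a contractive coupling.

\paragraph{Limitations and future work}
The proof uses the local structure of \eqref{eq:sdw}, so it does not contain the theorem of~\cite{HN} for general potentials on $\R^d$. We have not optimized the rate $\chi$. The upper bound on $U''$ enters through \eqref{eq:drift} and excludes the quartic potential. In higher space dimensions, phase transitions would force an assumption on the Gibbs measure, and the exact diamond structure is not available.

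\appendix
\section{Reversibility of the diamond update}\label{app:rev}
\begin{proof}[Proof of Lemma~\ref{lem:rev}]
We approximate \eqref{eq:goursat} by a lattice scheme that is exactly reversible. Take $\theta=1$, the block $[-1,1]$, and fixed end values, on which the constants in this proof may depend. Let $\eps$ be small with $1/\eps\in\mathbb N$. Put $V(y)=U(y)-\omega^2y^2/2$, so that $V'=F$.

\emph{Step 1: the lattice measure.} On paths over $\eps\Z\cap[-1,1]$ with the given end values, let $\mu_\eps$ have density proportional to
\[
\exp\Big(-\frac{\omega}{2\sinh\omega\eps}\sum_x(\phi_{x+\eps}-\phi_x)^2-\sum_x\Big[\omega\tanh\Big(\frac{\omega\eps}2\Big)\phi_x^2+\eps V(\phi_x)\Big]\Big).
\]
The square bracket equals $\eps U(\phi_x)+O(\eps^3)\phi_x^2$ and is at least $-C\eps$. Thus $\mu_\eps$ is a Gaussian random walk bridge with a uniformly bounded weight. Its linear interpolation converges weakly to the Gibbs bridge, and its first moments are uniformly bounded.

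Given the neighbouring values $u_{\rm l}$ and $u_{\rm r}$, the value at a site has density proportional to $\exp(-(y-\bar y)^2/(2s^2)-\eps V(y))$, where
\[
\bar y=\frac{u_{\rm l}+u_{\rm r}}{2\cosh\omega\eps},\qquad s^2=\frac{\tanh\omega\eps}{2\omega}=\frac\eps2+O(\eps^3).
\]
Let $T$ be the increasing map that sends the standard Gaussian to this law. Caffarelli's theorem~\cite{Caf}, applied to $T$ and $T^{-1}$, says that $a_2^{-1/2}\le T'\le a_1^{-1/2}$ if the second derivative of the potential lies in $[a_1,a_2]\subset(0,\infty)$. Here that derivative is $s^{-2}+O(\eps)$, so $T'=s(1+O(\eps^2))$.

Integration by parts shows that the mean of the conditional law is $\bar y-s^2\eps\langle F\rangle$, where $\langle F\rangle$ is the conditional mean of $F$. Since $F$ is Lipschitz, it follows that
\begin{equation}\label{eq:T}
T(g)=\bar y-\frac{\eps^2}2F(\bar y)+sg+O\big(\eps^{5/2}(1+|g|+|\bar y|)\big).
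\end{equation}

\emph{Step 2: the scheme.} Put $\rho=e^{-2\omega\eps}$. Update the value $u_{\rm old}=T(g_{\rm old})$ at a site to
\[
u_{\rm new}=T(g_{\rm new}),\qquad g_{\rm new}=-\rho\,g_{\rm old}+\sqrt{1-\rho^2}\,g,
\]
with an independent standard Gaussian $g$. The map $g_{\rm old}\mapsto g_{\rm new}$ is reversible for the standard Gaussian, so the update is reversible for $\mu_\eps$.

Divide $[0,1]^2$ into cells of side $\eps$. To the cell with lower corner $(a,b)$ associate an update at the site $x=a-b$. The values $u_{\rm old},u_{\rm r},u_{\rm l},u_{\rm new}$ sit at its corners $(a,b)$, $(a+\eps,b)$, $(a,b+\eps)$ and $(a+\eps,b+\eps)$. Perform the updates row by row, for $a+b=0,\eps,\dots,2-2\eps$.

The updates in one row concern non-adjacent sites and commute. The rows $r$ and $2-2\eps-r$ update the same sites. The complete kernel is therefore a palindromic product of self-adjoint operators on $L^2(\mu_\eps)$, and hence self-adjoint. So if the input has law $\mu_\eps$, the joint law of input and output is symmetric.

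\emph{Step 3: convergence.} Use \eqref{eq:T} and $(1+\rho)\bar y=e^{-\omega\eps}(u_{\rm l}+u_{\rm r})$ to obtain
\begin{equation}\label{eq:scheme}
e^{\omega\eps}u_{\rm new}+e^{-\omega\eps}u_{\rm old}-u_{\rm l}-u_{\rm r}=-\eps^2F(\bar y)+e^{\omega\eps}s\sqrt{1-\rho^2}\,g+\mathrm{err},
\end{equation}
where $|\mathrm{err}|\le C\eps^{5/2}(1+|g_{\rm old}|+|g_{\rm new}|+|\bar y|)$. Start from $\mu_\eps$. Then all $g_{\rm old}$ and $g_{\rm new}$ are standard Gaussians, and the sum of $|\mathrm{err}|$ over the $\eps^{-2}$ cells has mean $O(\sqrt\eps)$.

The noise term in \eqref{eq:scheme} has variance $2\sinh^2(\omega\eps)/\omega$. This is exactly the variance of $e^{-\omega(a+b+\eps)}$ times the increment of $M$ over the cell, so we may take the two to be equal. By Skorokhod's theorem, we may also assume that the inputs converge uniformly to a Gibbs bridge independent of $M$.

Let $u$ solve \eqref{eq:goursat} with this limiting input. By uniform continuity, its lattice values satisfy \eqref{eq:scheme} with errors that are uniformly $o(\eps^2)$. Let $\Delta_i$ be the largest difference between $u$ and the scheme at lattice points with $a+b\le i\eps$. Multiply the difference of the two equations by $e^{\omega(a+b+\eps)}$ and sum over the cells of a rectangle with a corner at the origin. The left side telescopes, which yields
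\[
\Delta_i\le o(1)+C\eps\sum_{j<i}\Delta_j,\qquad i\le2/\eps,
\]
where $o(1)\to0$ in probability, uniformly in $i$. By Gr\"onwall's lemma, the scheme converges uniformly to $u$ in probability. The symmetry of the joint law of input and output passes to the limit.
\end{proof}

\section{The log-Sobolev inequality for Gibbs bridges}\label{app:lsi}
\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
Take $\theta=1$ and write $\mu=\mu^1_I$. Fix $r$ with $1/r\in\mathbb N$ and $(2L+1)r^2\le1$. Let $\vec\phi$ be the vector of values of $\phi$ on $r\Z\cap I$. For $\lambda\ge0$ and a vector $y$ define
\[
\mu^{\lambda,y}\ \propto\ \exp\Big(\langle y,\vec\phi\rangle-\frac\lambda2|\vec\phi|^2\Big)\mu .
\]

\emph{Step 1: a covariance bound.} We show that the covariance matrix of $\vec\phi$ under $\mu^{\lambda,y}$ has norm at most a constant $\Gamma=\Gamma(L,m,B)$. Take two independent samples $\phi_1,\phi_2$ and set $w=(\phi_1-\phi_2)/\sqrt2$ and $s=(\phi_1+\phi_2)/\sqrt2$. The covariance of $\phi(x)$ and $\phi(x')$ is $\E[w(x)w(x')]$.

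Given $s$, the path $w$ is a Brownian bridge from $0$ to $0$ with weight $\exp(-\int V_x(w(x))\,\dd x-\frac\lambda2|\vec w|^2)$, where
\[
V_x(p)=U\Big(\frac{s(x)+p}{\sqrt2}\Big)+U\Big(\frac{s(x)-p}{\sqrt2}\Big).
\]
This function is even, and $V_x'(p)\ge mp-B$ for $p\ge0$ by Assumption~\ref{ass}. With $V_*(p)=\frac m2p^2-B|p|$, the difference $V_x-V_*$ is thus even and non-decreasing on $[0,\infty)$.

We use the following consequence of the Griffiths--Ginibre inequalities; see~\cite{Gin} and~\cite[Section~12]{Simon}. In a ferromagnet with even single-site potentials, two-point functions are non-negative. They do not increase when an even function that is non-decreasing on $[0,\infty)$ is added to a single-site potential. By lattice approximation, the same holds for Brownian paths with potentials.

Consider the stationary ground state diffusion of $H_*=-\frac12\partial_p^2+V_*$. The conditional law of $w$ arises from it by additions of this kind. In particular, pinning to $0$ at the ends of $I$ is the limit of adding large multiples of $p^2$ there. Hence $\E[w(x)w(x')\,|\,s]$ lies between $0$ and the two-point function of that diffusion.

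The operator $H_*$ has discrete spectrum and a simple, even ground state. So this two-point function is at most $Ce^{-c|x-x'|}$. Summing over $x'\in r\Z$ gives the claim.

\emph{Step 2: localization.} We follow~\cite{CE}. Let $\phi\sim\mu$, and observe $Y_\lambda=\lambda\vec\phi+\beta_\lambda$, where $\beta$ is an independent Brownian motion. The posterior law of $\phi$ at time $\lambda$ is $\mu_\lambda=\mu^{\lambda,Y_\lambda}$.

Let $b_\lambda$ be the difference between the means of $\vec\phi$ under $f\mu_\lambda/\mu_\lambda(f)$ and under $\mu_\lambda$. The filtering equation reads $\dd\mu_\lambda(f)=\mu_\lambda(f)\langle b_\lambda,\dd\hat\beta_\lambda\rangle$, with $\hat\beta$ the innovation Brownian motion. By It\^o's formula,
\[
\frac{\dd}{\dd\lambda}\E\Ent_{\mu_\lambda}f=-\frac12\E\big[\mu_\lambda(f)|b_\lambda|^2\big].
\]
Step 1 holds for all $y$, so the log-Laplace transform of $\vec\phi$ under $\mu_\lambda$ has Hessian at most $\Gamma$. Then \eqref{eq:DV} gives $\mu_\lambda(f)|b_\lambda|^2\le2\Gamma\Ent_{\mu_\lambda}f$. Consequently,
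\begin{equation}\label{eq:loc}
\Ent_\mu f\le e^{\Gamma\lambda}\,\E\Ent_{\mu_\lambda}f .
\end{equation}

\emph{Step 3: convexity.} For $k\in H^1_0(I)$ we have $\int k^2\le2r|\vec k|^2+r^2\int(k')^2$. Choose $\lambda=(2L+1)r$. The Hessian of the energy of $\mu^{\lambda,y}$ in direction $k$ is then at least
\[
\int(k')^2-L\int k^2+\lambda|\vec k|^2\ge\frac12\|k\|_{H^1}^2 .
\]
By the Bakry--\'Emery criterion~\cite{BGL}, a finite-dimensional measure whose energy is $\frac12$-strongly convex satisfies $\Ent f\le\int|\nabla f|^2/f$. Apply this to the Galerkin approximations of $\mu^{\lambda,y}$. Their densities with respect to the Brownian bridge converge boundedly. We obtain
\[
\Ent_{\mu^{\lambda,y}}f\le\int\frac{|\nabla f|_I^2}f\,\dd\mu^{\lambda,y}
\]
for smooth cylindrical $f$, and by density whenever $\sqrt f$ belongs to the Gaussian Sobolev space $W^{1,2}$. The functions in the lemma have this property, since they are Lipschitz along the Cameron--Martin space~\cite[Section~5.11]{Bog}. Insert the last inequality into \eqref{eq:loc} and use $\E\mu_\lambda=\mu$.
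\end{proof}

\section{Necessity of the dependence on the initial data}
\begin{proposition}\label{prop:weight}
Let $5\le U''\le21$, with $U''=5$ on $(-\infty,-1]$ and $U''=21$ on $[1,\infty)$. For every sufficiently small $\gamma>0$ there is $h\in\Hc$ such that
\[
\inf_{t>0}\ \sup_{|z|_\R<\infty}\KL(\delta_{z+h}P_t|\delta_zP_t)>0 .
\]
\end{proposition}
\begin{proof}
The mechanism is parametric resonance. Take the constant data $z=(0,A)$, and let $y_A(t)$ be the corresponding noiseless solution. As $A\to\infty$, $y_A/A$ converges locally uniformly to the solution of
\[
y''+\gamma y'+21y_+-5y_-=0,\qquad y(0)=0,\quad y'(0)=1 .
\]
This solution is alternately positive for a time $\pi/\sqrt{21-\omega^2}$ and negative for a time $\pi/\sqrt{5-\omega^2}$. Let $q(t)$ equal $21$ and $5$ on these intervals, and let $\tau$ be its period.

For almost every $t$ and all $w$, we have $U'(y_A(t)+w)-U'(y_A(t))\to q(t)w$, with a uniform Lipschitz bound. By \eqref{eq:mild} and Gr\"onwall's lemma, $Z_t-(y_A,y_A')(t)$ converges in $\Es$ to the state $\tilde Z_t=(w,\partial_tw)$ of
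\[
\partial_t^2w+\gamma\partial_tw=\partial_x^2w-q(t)w+\sqrt{2\gamma}\,\xi,
\]
started from $0$ or $h$ according as $Z$ starts from $z$ or $z+h$. The divergence is invariant under translations, lower semicontinuous, and non-increasing in $t$. It therefore suffices to bound it from below for this linear equation at the times $j\tau$, uniformly in $j\in\mathbb N$.

Consider the Fourier mode with frequency $\eta$. For $\gamma=0$ and $\eta^2=105/4$, the phases accumulated on the two intervals are $3\pi/2$ and $5\pi/2$. The monodromy matrix is then diagonal, with eigenvalues $(189/125)^{\pm1/2}$. For small $\gamma$ and $\eta^2$ near $105/4$, it thus has a simple eigenvalue $\lambda(\eta)\ge\lambda_0>1$ and a real left eigenvector $e(\eta)$, both smooth and even in $\eta$.

Choose a smooth, even $\zeta\neq0$ supported in these frequencies, and let $\mathcal F$ denote the Fourier transform. Set
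\[
X_j=\int\zeta(\eta)\,\lambda(\eta)^{-j}\,e(\eta)\cdot\mathcal F\tilde Z_{j\tau}(\eta)\,\dd\eta .
\]
This is the pairing of $\tilde Z_{j\tau}$ with a real Schwartz function. It equals $X_0$ plus a centred Gaussian variable whose law does not depend on the initial data and whose variance is at most $C\sum_{i\ge0}\lambda_0^{-2i}$. Choose a Schwartz function $h$ for which $X_0\ne0$. By data processing, the divergence at time $j\tau$ is at least $cX_0^2$, for all $j$.
\end{proof}

\end{document}
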